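\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Wd}{\mathsf{W}_{\preceq}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Vcal}{\mathcal{V}}
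\newcommand{\Ecal}{\mathcal{E}}

\title{Learning monotone distributions and their entropy\\ in high dimension: the $(5/4)^d$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exponential order of the number of samples needed to estimate the entropy of a monotone distribution on $\{0,1\}^d$. For an additive error of $\varepsilon d$ bits, where $0<\varepsilon<\frac12\log_2\frac54$, this number is $(5/4)^d\,4^{-\varepsilon d}\,2^{o(d)}$. As $\varepsilon\to0$, the base-two exponent tends to $0.3219\ldots$, whereas earlier bounds only placed it between about $0.155$ and $1$. The upper bound comes from a learning curve: with $n=e^{\rho d}$ samples, the minimax Kullback--Leibler risk is $(\log\frac54-\rho)_+\,d+o(d)$. The value $(5/4)^d$ is also the threshold for learning in normalized Wasserstein distance. All three results extend to powers of any finite partial order, with $\log\frac54$ replaced by the minimax redundancy of a single coordinate. The main step is a structure theorem, which shows that every monotone distribution on the cube is close in Wasserstein distance to a mixture of about $(5/4)^d$ samplers of polynomial description length.
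\end{abstract}

\section{Introduction}

This paper asks how many samples it takes to learn a high-dimensional monotone distribution, or only its entropy, when error is measured per coordinate. Let $(\Sigma,\preceq)$ be a partially ordered set with $k\ge2$ elements, and order $\Sigma^d$ coordinatewise. The class of monotone distributions is
\begin{equation}
\Mcal_d:=\bigl\{\mu \text{ a distribution on }\Sigma^d:\ \mu(x)\ge\mu(y)\ \text{whenever}\ x\preceq y\bigr\}.
\end{equation}
The main example is the Boolean cube, $\Sigma=\{0,1\}$. Increasing distributions are covered by reversing the order. We observe $n$ independent draws from an unknown $\mu\in\Mcal_d$. The set $\Sigma$ stays fixed while $d\to\infty$, and logarithms are natural unless stated otherwise.

\subsection{Risks for learning and entropy estimation}

\paragraph{Logarithmic loss.}
The minimax risk in Kullback--Leibler divergence and its online counterpart are
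\[
R_{\KL}(d,n):=\inf_{\hat\mu}\sup_{\mu\in\Mcal_d}\E\,\KL(\mu\|\hat\mu),\qquad
R_{\mathrm{on}}(d,n):=\inf_{(\hat\mu_t)}\sup_{\mu\in\Mcal_d}\frac1n\sum_{t=1}^n\E\,\KL(\mu\|\hat\mu_t),
\]
where $\hat\mu_t$ may use only the first $t-1$ draws. Estimates need not be monotone.

\paragraph{Wasserstein distance.}
Write $\dist$ for Hamming distance. Let $\W(\mu,\nu)$ be the minimum of $\E\,\dist(X,X')$ over couplings of $X\sim\mu$ and $X'\sim\nu$. We set $R_{\W}(d,n):=\inf_{\hat\mu}\sup_{\mu\in\Mcal_d}\E\,\W(\mu,\hat\mu)$.

\paragraph{Entropy.}
Let $H$ denote Shannon entropy. We write $R_H(d,n)$ for the infimum of all $r$ such that some estimator satisfies $\P(|\hat H-H(\mu)|\le r)\ge2/3$ for every $\mu\in\Mcal_d$.

\medskip
These risks turn out to be governed by the minimax redundancy of one coordinate,
\begin{equation}\label{eq:kappa}
\kappa:=\min_{\pi}\max_{p\in\Mcal_1}\KL(p\|\pi),
\end{equation}
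where $\pi$ ranges over distributions on $\Sigma$. When $\Sigma$ is a chain, its value is classical \citep{rissanen,ryabko}:
\begin{equation}\label{eq:chain}
e^{\kappa}=\sum_{a=1}^k\frac{(a-1)^{a-1}}{a^a},\qquad\text{with }0^0=1.
\end{equation}
In particular, $e^\kappa=5/4$ for the Boolean cube.

\subsection{Earlier work on monotone distributions}

On a totally ordered domain, monotonicity reduces the cost of learning and of entropy estimation to a polylogarithmic function of the domain size \citep{birge,bdkr}. \citet{rs} showed that the cube behaves differently. Although uniformity of a monotone distribution can be tested with about $d$ samples, distinguishing entropy at least $0.81d$ bits from entropy at most $d/2+\log_2T$ bits takes $\Omega(\sqrt T)$ samples. For an error of $\varepsilon d$ bits, this gives a lower bound of roughly $2^{(0.155-\varepsilon)d}$.

Upper bounds have remained far from this. \citet{rv} pointed out the lack of bounds that use monotonicity in an essential way. They gave a learner in total variation with $2^{d-\Theta_\varepsilon(d^{1/5})}$ samples, which also estimates entropy. Without using monotonicity, one obtains $2^{(1-2\varepsilon)d+o(d)}$ for entropy by treating heavy and light points separately, as in \citet{bdkr}. Neither exponent stays below $1$ as $\varepsilon\to0$. For the grid $\{1,\ldots,k\}^d$, the learner of \citet{adk} uses on the order of $(d\log k/\varepsilon^2)^d/\varepsilon^2$ samples, which exceeds the domain size when $k$ is fixed. The different problem of testing monotonicity is studied by \citet{agpry} and, with conditional samples, by \citet{ccrsw}.

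Our structure theorem is closest in spirit to decompositions of high-dimensional measures into nearly independent components \citep{austin,eldan}. Austin obtains mixtures of near-products in Wasserstein distance when the dual total correlation is small compared with $d$. For monotone distributions that quantity can be linear in $d$, and we use components that are more general than products.

\subsection{Our contributions}

\paragraph{Learning monotone distributions.}
Let $n=\lceil e^{\rho d}\rceil$ for a fixed $\rho>0$.
\begin{itemize}
\item We prove that the batch and online risks under logarithmic loss both equal $(\kappa-\rho)_+d+o(d)$.
\item We prove that the Wasserstein risk is $o(d)$ when $\rho>\kappa$, and $\Omega(d)$ when $\rho<\kappa$.
\item Both upper bounds rest on a representation of monotone distributions by low-degree samplers. We construct it by resampling the coordinates in a bounded number of blocks.
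\end{itemize}

\paragraph{Application to entropy estimation.}
\begin{itemize}
\item We prove that $R_H(d,n)=\frac12(\kappa-\rho)_+d+o(d)$.
\item On the cube, this improves the exponents in both the upper and the lower bound for the problem of \citet{rs}, and the new exponents agree.
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:learning} defines the estimators, states their risks and proves the structure theorem from three lemmas. Section~\ref{sec:entropy} treats entropy, and Section~\ref{sec:discussion} discusses limitations. Appendix~\ref{app:proofs} contains the remaining proofs, and Appendix~\ref{app:support} the supporting facts.

\section{Learning monotone distributions}\label{sec:learning}

From now on, $\pi$ is the minimizer in \eqref{eq:kappa} given by Lemma~\ref{lem:capacity}, and $\pi^d$ is its $d$-fold product. It has full support, so $c:=\max_a\log(1/\pi(a))$ is finite. We also use
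\[
g(t):=t\log(ek/t),\qquad g(0):=0,
\]
which is continuous, increasing and concave on $[0,1]$. All $o(1)$ terms are uniform over $\mu\in\Mcal_d$.

\paragraph{Low-degree samplers.}
Fix an integer $A\ge2$ and split $[0,1)$ into $A$ equal intervals. A \emph{step function} is a function that is constant on each of them. Let $\Vcal_A\subset L^2([0,1)^d)$ be spanned by the products of at most $A$ step functions of distinct coordinates. Its dimension $N$ is at most $(dA)^A$. Fix an orthonormal basis of $\Vcal_A$.

A \emph{sampler} consists of functions $f_{i,a}\in\Vcal_A$, for $i\in[d]$ and $a\in\Sigma$, whose coefficients in this basis are multiples of $1/(dN)$ in $[-1,1]$. It draws $\omega$ uniformly from $[0,1)^d$. Its $i$th output is the letter $a$ that maximizes $f_{i,a}(\omega)$, with a fixed rule for ties. The set $\Gcal_A$ of output laws satisfies
\[
\log|\Gcal_A|\le\ell_d:=kdN\log(2dN+1),
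\]
which is polynomial in $d$ for fixed $A$.

\paragraph{Expert classes.}
Let $n=\lceil e^{\rho d}\rceil$ and $M:=\lfloor n/(d^3\ell_d)\rfloor=e^{\rho d-o(d)}$. Let $\Pcal$ consist of all equally weighted mixtures of $M$ members of $\Gcal_A$, with repetitions allowed. For $s\in(0,1)$, define a smoothing channel by
\begin{equation}\label{eq:channel}
K_s(y\mid x):=\frac{s^{\dist(x,y)}}{(1+(k-1)s)^d}\ \ge\ s^{\dist(x,y)}e^{-ksd}.
\end{equation}
Write $PK_s$ for its output law when the input has law $P$, and put
\[
\Qcal:=\bigl\{\tfrac12PK_s+\tfrac12\pi^d:\ P\in\Pcal\bigr\}.
\]
By construction,
\begin{equation}\label{eq:size}
\log|\Qcal|\le\log|\Pcal|\le n/d^3,\qquad 0\le-\log Q(x)\le cd+1\quad\text{for all }Q\in\Qcal,\ x\in\Sigma^d.
\end{equation}
For batch logarithmic loss we use maximum likelihood over $\Qcal$. For online prediction we use exponential weights over $\Qcal$. For Wasserstein distance we use a minimum distance estimate over $\Pcal$.

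\subsection{Risk bounds}

\begin{theorem}[Learning curve]\label{thm:kl}
For every $\rho>0$ and $n=\lceil e^{\rho d}\rceil$,
\[
\lim_{d\to\infty}\frac{R_{\KL}(d,n)}d=\lim_{d\to\infty}\frac{R_{\mathrm{on}}(d,n)}d=(\kappa-\rho)_+.
\]
\end{theorem}

\begin{theorem}[Wasserstein threshold]\label{thm:w}
Let $\rho>0$ and $n=\lceil e^{\rho d}\rceil$. If $\rho>\kappa$, then $R_{\W}(d,n)/d\to0$. If $\rho<\kappa$, then $\liminf_{d\to\infty}R_{\W}(d,n)/d>0$.
\end{theorem}

The lower bounds use mixtures of random monotone product distributions. On the cube these are mixtures of random subcubes, as in \citet{rs}, here with each coordinate free with probability $2/5$. The theorems say that, at this scale, the whole class is no harder than these mixtures. In view of \eqref{eq:size}, the upper bounds reduce to the following approximation result.

\begin{proposition}\label{prop:cover}
For all $\rho,\delta>0$ there are $A$ and $s$ such that, for all sufficiently large $d$ and every $\mu\in\Mcal_d$,
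\[
\min_{Q\in\Qcal}\KL(\mu\|Q)\le\bigl((\kappa-\rho)_++\delta\bigr)d.
\]
If $\rho>\kappa$, they can be chosen so that also $\min_{P\in\Pcal}\W(\mu,P)\le\delta d$.
\end{proposition}

\subsection{A structure theorem}

We derive Proposition~\ref{prop:cover} from the next theorem, which involves no samples.

\begin{theorem}[Structure of monotone distributions]\label{thm:structure}
For every $\varepsilon\in(0,1)$ there is an integer $A=A(\varepsilon,k)$ such that the following holds for all sufficiently large $d$ and every $\mu\in\Mcal_d$. There are random elements $Z,X,\tilde X$ of $\Sigma^d$ such that, with $\nu$ the law of $X$ and $q_z$ its law given $Z=z$:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item $\W(\nu,\mu)\le\varepsilon d$;
\item $\P\bigl(q_Z(X)>e^{(\kappa+\varepsilon)d}\,\pi^d(X)\bigr)\le C/(\varepsilon^2d)$, where $C$ depends only on $\Sigma$;
\item $\E\,\dist(X,\tilde X)\le\varepsilon d$, and the law of $\tilde X$ given $Z$ always belongs to $\Gcal_A$.
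\end{enumerate}
\end{theorem}

Thus $\mu$ is close to a mixture of components $q_z$, and a typical component is close to a sampler with a short description. To see how $\kappa-\rho$ arises, keep only $M$ randomly chosen components. They account for the points with $q_Z(X)\ll M\nu(X)$. At the other points, (ii) shows that $\nu(X)/\pi^d(X)$ is at most about $e^{\kappa d}/M$. There, predicting with $\pi^d$ loses at most about $(\kappa-\rho)d$. Appendix~\ref{app:cover} gives the full argument.

\subsection{Proof of the structure theorem (Theorem~\ref{thm:structure})}\label{sec:sweep}

We draw $Z\sim\mu$ and replace its coordinates one block at a time. Within a block, the new letters are conditionally independent, so the law of the current point changes slightly. Each step uses the conditional probabilities of this \emph{current} law. As a result, errors from different steps add up without being amplified. The three lemmas below are proved in Appendix~\ref{app:structure}.

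\medskip
\noindent\textbf{Step 1: constructing the sweep.}\hspace{0.5em}
For a random $Y\in\Sigma^d$ and $B\subseteq[d]$, let $Y_{-B}$ denote the coordinates outside $B$, and define
\[
\TC(Y,B):=\sum_{i\in B}H(Y_i\mid Y_{-B})-H(Y_B\mid Y_{-B}).
\]
The first lemma finds a large block whose coordinates are nearly independent given all the others. It is a multiscale form of the pinning argument \citep{montanari,rt}; see \citet{agr} for a use of pinning in parallel sampling.

\begin{lemma}\label{lem:block}
Let $L\ge2$ be an integer, and let $R\subseteq[d]$ satisfy $|R|\ge L^L$. For every random $Y\in\Sigma^d$ there is a set $B\subseteq R$ with
\[
|B|\ge |R|/L^L\qquad\text{and}\qquad\TC(Y,B)\le 2|B|(\log k)/L.
\]
\end{lemma}

We need two operations on one letter. Let $\Pi$ be Euclidean projection onto the cone of decreasing functions on $\Sigma$, that is, isotonic regression. By Lemma~\ref{lem:isotonic}, it maps distributions into $\Mcal_1$ by moving mass downward. On $\{0,1\}$ it simply caps the probability of $1$ at $1/2$. Next, for a distribution $p$ on $\Sigma$, let $G(p,\cdot):[0,1)\to\Sigma$ be its quantile function for a fixed enumeration of $\Sigma$. This function has at most $k-1$ breakpoints, and each moves by at most $\TV(p,p')$ when $p$ is replaced by $p'$. Hence, for uniform $u$,
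\begin{equation}\label{eq:quantile}
G(p,u)\sim p,\qquad \P\bigl(G(p,u)\ne G(p',u)\bigr)\le k\,\TV(p,p').
\end{equation}

Fix $L$ and let $d\ge L^{L+1}$. Put $X^{(0)}=Z\sim\mu$, and let $\omega$ be uniform on $[0,1)^d$ and independent of $Z$. Suppose that $B_1,\ldots,B_{j-1}$ and $X^{(j-1)}$ have been defined, and that $R=[d]\setminus(B_1\cup\cdots\cup B_{j-1})$ is nonempty. Write $\nu_{j-1}$ for the law of $X^{(j-1)}$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $|R|\ge d/L$, choose $B_j\subseteq R$ by applying Lemma~\ref{lem:block} to $X^{(j-1)}$. Otherwise, put $B_j=R$.
\item Order the coordinates so that those in $B_j$ come last. For $i\in B_j$, let $\varphi_i(x)$ be the conditional law under $\nu_{j-1}$ of coordinate $i$, given that all preceding coordinates agree with $x$. Define it arbitrarily if this event has probability zero.
\item For $i\in B_j$, set
\[
\Phi_i:=\varphi_i(X^{(j-1)}),\qquad\Psi_i:=\Pi\Phi_i,\qquad X^{(j)}_i:=G(\Psi_i,\omega_i).
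\]
Leave the other coordinates unchanged.
\end{enumerate}
Note that every $\varphi_i$ in (c) is evaluated at the old point $X^{(j-1)}$. The blocks depend on $\mu$ but are not random. They partition $[d]$ after $J\le L^{L+1}+1$ steps, and we set $X:=X^{(J)}$. Writing $\TC_j:=\TC(X^{(j-1)},B_j)$, we have
\begin{equation}\label{eq:tcsum}
\sum_{j=1}^J\TC_j\le\frac{3d\log k}L,
\end{equation}
because a final block of size less than $d/L$ contributes at most $(d\log k)/L$.

\medskip
\noindent\textbf{Step 2: the sweep nearly preserves $\mu$.}\hspace{0.5em}
By \eqref{eq:tcsum}, resampling the letters of a block independently has little effect. The projection $\Pi$ needs a separate argument, since $\nu_{j-1}$ need not be monotone. Whenever $\Pi$ moves an appreciable amount of mass, it raises the entropy. On the other hand, moving a draw from a monotone distribution downward can never raise its entropy. These two facts give the next lemma.

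\begin{lemma}\label{lem:drift}
Let $\alpha:=k\sqrt{6(\log k)/L}$ and suppose that $\alpha\le1$. Then $\W(\nu_J,\mu)\le\bigl(\alpha+\sqrt{g(\alpha)/2}\bigr)d$.
\end{lemma}

We fix $L=L(\varepsilon,k)$ so large that this bound gives (i).

\medskip
\noindent\textbf{Step 3: bounding the likelihood ratio.}\hspace{0.5em}
Reveal $Z$, and then reveal the coordinates of $X$ one by one, taking the blocks in order. For $i\in B_j$, the distribution $\Psi_i$ is determined by $Z$ and the coordinates of $X$ in earlier blocks. It is therefore the conditional law of $X_i$ given everything revealed before it, and
\[
\log\frac{q_Z(X)}{\pi^d(X)}=\sum_{i=1}^d\log\frac{\Psi_i(X_i)}{\pi(X_i)}.
\]
Since $\Psi_i\in\Mcal_1$, the $i$th term has conditional mean $\KL(\Psi_i\|\pi)\le\kappa$. Its conditional variance is at most
\[
C:=\sup_p\sum_{a\in\Sigma}p(a)\log^2\frac{p(a)}{\pi(a)}<\infty,
\]
where $p$ ranges over distributions on $\Sigma$. The centered terms are martingale differences, so Chebyshev's inequality gives (ii).

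\medskip
\noindent\textbf{Step 4: replacing the sweep by a low-degree sampler.}\hspace{0.5em}
The functions $\varphi_i$ may be very complicated. However, two random points that are close in Hamming distance have close sequential conditional laws, on average (Lemma~\ref{lem:continuity}). As the sweep has a bounded number of steps, its output is stable under small random perturbations of $\omega$. Noise-stable functions have low-degree approximations, a standard tool in learning theory \citep{kos}.

\begin{lemma}\label{lem:lowdegree}
There are numbers $\tau(A)$, depending only on $A,k,L$ and tending to zero as $A\to\infty$, with the following property. For each $z$ one can choose a sampler with parameter $A$ so that, if $\tilde X$ is the output on $\omega$ of the sampler chosen for $Z$, then
\[
\E\,\dist(X,\tilde X)\le4\tau(A)d+2k.
\]
\end{lemma}

Choosing $A$ with $\tau(A)\le\varepsilon/8$ gives (iii) for $d\ge4k/\varepsilon$. This proves Theorem~\ref{thm:structure}.

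\section{Application to entropy estimation}\label{sec:entropy}

\subsection{An estimator based on the best achievable loss}

The expected loss of a fixed expert $Q$ is $H(\mu)+\KL(\mu\|Q)$. By Proposition~\ref{prop:cover}, the smallest such loss locates $H(\mu)$ in an interval of length about $(\kappa-\rho)_+d$. We report the midpoint. With $x_1,\ldots,x_n$ the observations, let
\begin{equation}\label{eq:hhat}
\hat H:=\min_{Q\in\Qcal}\frac1n\sum_{t=1}^n\log\frac1{Q(x_t)}-\frac{(\kappa-\rho)_+}2\,d.
\end{equation}

\subsection{Optimality of the estimator}

Estimating one number could be easier than learning the distribution. The next theorem shows that \eqref{eq:hhat} nevertheless attains the best possible leading term, up to an arbitrarily small multiple of $d$.

\begin{theorem}[Entropy estimation]\label{thm:entropy}
For every $\rho>0$ and $n=\lceil e^{\rho d}\rceil$,
\[
\lim_{d\to\infty}\frac{R_H(d,n)}d=\frac{(\kappa-\rho)_+}2.
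\]
\end{theorem}

For the lower bound, we compare a mixture of slightly more than $n$ random products with a distribution that puts almost all its weight on $\pi^d$. Repeated draws from one component could reveal which is which. We hide these repetitions by matching moments of the component weights, following \citet{rrss}; see also \citet{valiant} and \citet{wy}.

Since $R_H(d,n)$ is nonincreasing in $n$, Theorem~\ref{thm:entropy} can be inverted.

\begin{corollary}\label{cor:samples}
For $0<\varepsilon<\kappa/2$, the least $n$ with $R_H(d,n)\le\varepsilon d$ is $e^{(\kappa-2\varepsilon)d+o(d)}$. In particular, for $0<\varepsilon<\frac12\log_2\frac54$, estimating the entropy of a monotone distribution on $\{0,1\}^d$ to within $\varepsilon d$ bits has sample complexity
\[
(5/4)^d\,4^{-\varepsilon d}\,2^{o(d)}.
\]
\end{corollary}

For larger $\varepsilon$, Theorem~\ref{thm:entropy} shows that $2^{o(d)}$ samples suffice. On the grid $\{1,\ldots,k\}^d$, the base $5/4$ becomes the sum in \eqref{eq:chain}, which is asymptotic to $(\log k)/e$ for large $k$. If no two letters are comparable, then $\kappa=\log k$, and we recover the exponent for unrestricted distributions.

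\section{Discussion}\label{sec:discussion}

When error is measured per coordinate, the redundancy of a single coordinate determines the sample exponent for prediction and entropy estimation over $\Mcal_d$, and the threshold for Wasserstein learning.

The results concern samples only. Our estimators search a doubly exponential class, and the proof gives a very slow rate for the $o(d)$ terms. It would be useful to attain the same exponents in time polynomial in $n$. An $o(d)$ bound on Kullback--Leibler divergence also does not keep total variation distance away from $1$. We do not know whether $(5/4+\gamma)^d$ samples achieve that on the cube for every $\gamma>0$.

\appendix
\section{Proofs}\label{app:proofs}

We repeatedly use the following consequence of the Pinsker and Cauchy--Schwarz inequalities. For random distributions $p_1,p_1',\ldots,p_m,p_m'$,
\begin{equation}\label{eq:pinsker}
\sum_{i=1}^m\E\,\TV(p_i,p_i')\le\Bigl(\frac m2\sum_{i=1}^m\E\,\KL(p_i\|p_i')\Bigr)^{1/2}.
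\end{equation}

\subsection{Completing the proof of Theorem~\ref{thm:structure}}\label{app:structure}

\subsubsection{Proof of Lemma~\ref{lem:block}}

Let $\sigma$ be a uniformly random enumeration of $R$, and put $T_j=\{\sigma(1),\ldots,\sigma(j)\}$. Define
\[
h_j:=\E_\sigma H(Y_{\sigma(j)}\mid Y_{-T_j})=\E_\sigma H(Y_{\sigma(1)}\mid Y_{-T_j}),
\]
where the equality holds by symmetry. The second expression shows that $h_j$ is nondecreasing in $j$, with values in $[0,\log k]$. By the chain rule,
\[
\E_\sigma\TC(Y,T_b)=\sum_{j=1}^b(h_b-h_j).
\]
Let $a=\lfloor|R|/L^L\rfloor\ge1$. Among the $L$ successive differences of $h_a,h_{aL},\ldots,h_{aL^L}$, one is at most $(\log k)/L$. Thus some $b\in\{aL,\ldots,aL^L\}$ satisfies $h_b-h_{b/L}\le(\log k)/L$. For this $b$, the terms with $j\le b/L$ sum to at most $b(\log k)/L$, and so do the remaining terms. Some realization $B$ of $T_b$ therefore has $\TC(Y,B)\le2b(\log k)/L$. Finally, $b\ge2a\ge|R|/L^L$.
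\hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:drift}}

Let $\Wd(\lambda,\lambda')$ be the minimum of $\E|\{i:Y_i\not\preceq Y_i'\}|$ over couplings of $Y\sim\lambda$ and $Y'\sim\lambda'$. This directed cost is at most $\W(\lambda,\lambda')$. It satisfies the triangle inequality, by transitivity of $\preceq$ and gluing of couplings.

\medskip
\noindent\textbf{The transport cost of one step.}
Fix $j$, and write $Y=X^{(j-1)}$ and $B=B_j$. Define $U$ and $\bar Y$ to agree with $Y$ outside $B$, and set
\[
U_i=G(\varphi_i(Y),\omega_i),\qquad\bar Y_i=G(\varphi_i(\bar Y),\omega_i),\qquad i\in B.
\]
The second definition is recursive, which is legitimate because $\varphi_i$ reads only preceding coordinates. The variables $(\omega_i)_{i\in B}$ are independent of $Y$. Hence $\bar Y_B$ is an exact draw from the conditional law of the block given $Y_{-B}$, and $\bar Y\sim\nu_{j-1}$.

Let $p_i$ be the law of $Y_i$ given $Y_{-B}=\bar Y_{-B}$. The chain rule gives
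\[
\sum_{i\in B}\E\,\KL(\varphi_i(Y)\|p_i)=\sum_{i\in B}\E\,\KL(\varphi_i(\bar Y)\|p_i)=\TC_j.
\]
The variable $\omega_i$ is independent of the pair $(\varphi_i(Y),\varphi_i(\bar Y))$. Using \eqref{eq:quantile}, the triangle inequality through $p_i$, and \eqref{eq:pinsker}, we get
\[
\E\,\dist(U,\bar Y)\le k\sum_{i\in B}\E\,\TV(\varphi_i(Y),\varphi_i(\bar Y))\le k\sqrt{2|B|\,\TC_j}=:e_j.
\]
By Cauchy--Schwarz and \eqref{eq:tcsum}, $\sum_je_j\le\alpha d$.

Given $Y$, the letters $(U_i)_{i\in B}$ are independent with laws $\Phi_i$, and the letters $(X^{(j)}_i)_{i\in B}$ are independent with laws $\Psi_i$. We couple these two product laws letter by letter, once by the ordered coupling of Lemma~\ref{lem:isotonic}(b) and once by a maximal coupling. This gives, respectively,
\begin{equation}\label{eq:onestep}
\Wd(\nu_j,\nu_{j-1})\le e_j,\qquad
\W(\nu_j,\nu_{j-1})\le e_j+\sum_{i\in B_j}\E\,\TV(\Phi_i,\Psi_i).
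\end{equation}

\medskip
\noindent\textbf{Projection raises the entropy.}
The chain rule gives $H(\nu_{j-1})=H(Y_{-B})+\sum_{i\in B}\E H(\Phi_i)$. Since conditioning reduces entropy,
\[
H(\nu_j)\ge H(Y_{-B})+H(X^{(j)}_B\mid Y)=H(Y_{-B})+\sum_{i\in B}\E H(\Psi_i).
\]
Subtracting, applying Lemma~\ref{lem:isotonic}(a) and summing over $j$, we obtain
\begin{equation}\label{eq:gain}
\sum_{i=1}^d\E\,\KL(\Phi_i\|\Psi_i)\le H(\nu_J)-H(\mu).
\end{equation}

\medskip
\noindent\textbf{Monotonicity limits the gain.}
By \eqref{eq:onestep}, $\Wd(\nu_J,\mu)\le\alpha d$. Couple $X\sim\nu_J$ with $X^*\sim\mu$ accordingly. Let $V_i=X_i$ if $X_i\preceq X_i^*$, and let $V_i=X_i^*$ otherwise. Then $V\preceq X^*$ and $\E\,\dist(X,V)\le\alpha d$. Gibbs' inequality and monotonicity of $\mu$ give
\[
H(V)\le\E\log\frac1{\mu(V)}\le\E\log\frac1{\mu(X^*)}=H(\mu).
\]
By Lemma~\ref{lem:continuity}(a), the right side of \eqref{eq:gain} is therefore at most $g(\alpha)d$. Now \eqref{eq:pinsker} gives $\sum_i\E\,\TV(\Phi_i,\Psi_i)\le d\sqrt{g(\alpha)/2}$. Summing the second bound in \eqref{eq:onestep} over $j$ finishes the proof.
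\hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:lowdegree}}

\noindent\textbf{Stability of the sweep.}
Generate $\omega'$ from $\omega$ independently in each coordinate, as follows. With probability $1/A$, draw $\omega_i'$ uniformly from $[0,1)$. Otherwise, draw it uniformly from the interval of length $1/A$ in our partition that contains $\omega_i$. For any $p$, the function $G(p,\cdot)$ is constant on all but at most $k-1$ of these intervals. Hence
\begin{equation}\label{eq:seed}
\P\bigl(G(p,\omega_i)\ne G(p,\omega_i')\bigr)\le k/A.
\end{equation}

Run the sweep again from the same $Z$, with the same blocks and functions $\varphi_i$, but with $\omega'$ in place of $\omega$. Call the resulting points $\hat X^{(j)}$, and put $t_j=\E\,\dist(X^{(j)},\hat X^{(j)})/d$. Since $\omega'$ is uniform and independent of $Z$, both $X^{(j-1)}$ and $\hat X^{(j-1)}$ have law exactly $\nu_{j-1}$. The functions $\varphi_i$, $i\in B_j$, thus give the sequential conditional laws of both points. By Lemma~\ref{lem:continuity}(b),
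\[
\sum_{i\in B_j}\E\,\TV\bigl(\varphi_i(X^{(j-1)}),\varphi_i(\hat X^{(j-1)})\bigr)\le\Bigl(t_{j-1}+\sqrt{2g(t_{j-1})}\Bigr)d.
\]
For $i\in B_j$, the pair $(\omega_i,\omega_i')$ is independent of $(X^{(j-1)},\hat X^{(j-1)})$. Combining the last bound with \eqref{eq:quantile}, \eqref{eq:seed} and Lemma~\ref{lem:isotonic}(c) gives $t_j\le F_A(t_{j-1})$, where
\[
F_A(t):=\min\Bigl\{1,\ t+k^2\bigl(t+\sqrt{2g(t)}\bigr)+k/A\Bigr\}.
\]
Let $\tau(A)$ be the result of applying $F_A$ to zero $L^{L+1}+1$ times. Since $t_0=0$, and $F_A$ is nondecreasing with $F_A(t)\ge t$, we have $t_J\le\tau(A)$. The number of iterations does not depend on $A$, so continuity of $g$ gives $\tau(A)\to0$.

\medskip
\noindent\textbf{Approximation in $\Vcal_A$.}
Let $Tf(\omega)=\E[f(\omega')\mid\omega]$. This operator is a tensor power of a self-adjoint operator on $L^2([0,1))$. The latter has eigenvalue $1$ on constants, $1-1/A$ on step functions of mean zero, and $0$ on the orthogonal complement of the step functions. Thus $\Vcal_A$ is invariant under $T$, and $T$ has norm at most $(1-1/A)^{A+1}\le1/2$ on $\Vcal_A^\perp$. Writing $f^\perp$ for the component of $f$ in $\Vcal_A^\perp$, we obtain
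\[
\E\bigl(f(\omega)-f(\omega')\bigr)^2=2\langle f,(I-T)f\rangle\ge\|f^\perp\|_2^2.
\]

Fix $z$, and let $f_{i,a}(\omega)$ be the indicator that the sweep started at $z$ outputs $X_i=a$. Project $f_{i,a}$ onto $\Vcal_A$. The $N$ coefficients of the projection lie in $[-1,1]$. Rounding them to multiples of $1/(dN)$ gives a function $\tilde f_{i,a}$ with
\[
\|f_{i,a}-\tilde f_{i,a}\|_2^2\le\E\bigl(f_{i,a}(\omega)-f_{i,a}(\omega')\bigr)^2+1/d.
\]
These functions define the sampler for $z$. If $\tilde X_i\ne X_i$, then $\sum_a(f_{i,a}(\omega)-\tilde f_{i,a}(\omega))^2\ge1/2$, because $(1-u)^2+v^2\ge1/2$ whenever $v\ge u$. Also, $\sum_a(f_{i,a}(\omega)-f_{i,a}(\omega'))^2$ equals $2$ if $X_i\ne\hat X_i^{(J)}$, and equals $0$ otherwise. Summing over $i$ and averaging over $Z$ gives $\E\,\dist(X,\tilde X)\le2(2t_Jd+k)$.
\hfill$\blacksquare$

\subsection{Proofs of the risk bounds in Section~\ref{sec:learning}}

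\subsubsection{Proof of Proposition~\ref{prop:cover}}\label{app:cover}

Take a small $\varepsilon\in(0,1)$ and put $s=\sqrt\varepsilon$. Let $A,Z,X,\tilde X$ be as in Theorem~\ref{thm:structure}. Extend the probability space by $X^*\sim\mu$ with $\E\,\dist(X,X^*)\le\varepsilon d$. By Markov's inequality and part (ii) of the theorem, the event
\[
\Ecal_0:=\bigl\{\dist(X,X^*)\le sd,\ \ \dist(X,\tilde X)\le sd,\ \ q_Z(X)\le e^{(\kappa+\varepsilon)d}\pi^d(X)\bigr\}
\]
has probability at least $1-2s-o(1)$. Let
\[
\Ecal_1:=\Ecal_0\cap\bigl\{q_Z(X)\le Me^{-\varepsilon d}\nu(X)\bigr\}.
\]
For large $d$ we have $M\ge e^{(\rho-\varepsilon)d}$, and hence
\begin{equation}\label{eq:light}
\pi^d(X)\ge e^{(\rho-\kappa-3\varepsilon)d}\,\nu(X)\qquad\text{on }\Ecal_0\setminus\Ecal_1.
\end{equation}

\medskip
\noindent\textbf{Choosing $M$ components.}
We use the soft covering argument of \citet{wyner} and \citet{hv}. Define
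\[
r_z(x):=\P(X=x,\ \Ecal_1\mid Z=z),\qquad r(x):=\E\,r_Z(x)\le\nu(x).
\]
By the definition of $\Ecal_1$, $r_z(x)\le Me^{-\varepsilon d}\nu(x)$. Draw $z_1,\ldots,z_M$ independently from the law of $Z$, and put $\hat r=M^{-1}\sum_lr_{z_l}$. Then $\hat r(x)$ has mean $r(x)$ and variance at most $e^{-\varepsilon d}\nu(x)^2$. We may therefore fix $z_1,\ldots,z_M$ such that
\begin{equation}\label{eq:soft}
\|\hat r-r\|_1\le e^{-\varepsilon d/2}.
\end{equation}
Let $P\in\Pcal$ be the average over $l$ of the laws of $\tilde X$ given $Z=z_l$, and let $Q=\frac12PK_s+\frac12\pi^d$. Since $\dist(X,\tilde X)\le sd$ on $\Ecal_1$,
\begin{equation}\label{eq:ball}
P\{y:\dist(x,y)\le sd\}\ge\hat r(x)\qquad\text{for every }x.
\end{equation}

\medskip
\noindent\textbf{Logarithmic loss.}
By \eqref{eq:soft},
\[
\P\bigl(\Ecal_1,\ \hat r(X)<\nu(X)/d\bigr)=\sum_{x:\,\hat r(x)<\nu(x)/d}r(x)\le\frac1d+e^{-\varepsilon d/2}.
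\]
On the rest of $\Ecal_1$, \eqref{eq:channel} and \eqref{eq:ball} give $(PK_s)(X^*)\ge s^{2sd}e^{-ksd}\nu(X)/d$. On $\Ecal_0\setminus\Ecal_1$, we have $\pi^d(X^*)\ge e^{-csd}\pi^d(X)$, and \eqref{eq:light} applies. Put $\zeta=2s\log(1/s)+(k+c+3)s$. Outside an event of probability at most $2s+o(1)$, we have shown that
\[
\log\frac1{Q(X^*)}\le\log\frac1{\nu(X)}+\bigl((\kappa-\rho)_++\zeta\bigr)d+\log(2d).
\]
The right side is always nonnegative, and the left side is always at most $cd+1$. Take expectations, and use $H(\nu)\le H(\mu)+g(\varepsilon)d$ from Lemma~\ref{lem:continuity}(a). This gives
\[
\KL(\mu\|Q)\le\bigl((\kappa-\rho)_++\zeta+2cs+g(\varepsilon)+o(1)\bigr)d.
\]
The first claim follows by taking $\varepsilon$ small.

\medskip
\noindent\textbf{Wasserstein distance.}
Suppose that $4\varepsilon<\rho-\kappa$. By \eqref{eq:light},
\[
\P(\Ecal_0\setminus\Ecal_1)\le\nu\{x:\nu(x)\le e^{-\varepsilon d}\pi^d(x)\}\le e^{-\varepsilon d}.
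\]
Thus $\|\nu-r\|_1=1-\P(\Ecal_1)\le2s+o(1)$, and by \eqref{eq:soft} the same bound holds for $\|\nu-\hat r\|_1$. The distribution $\bar q=M^{-1}\sum_lq_{z_l}$ is pointwise at least $\hat r$, so $\TV(\nu,\bar q)\le2s+o(1)$. Averaging the conditional laws of $(X,\tilde X)$ couples $\bar q$ with $P$. Under this coupling the distance is at most $sd$ with probability at least $\|\hat r\|_1\ge1-2s-o(1)$. Therefore
\[
\W(\mu,P)\le\W(\mu,\nu)+d\,\TV(\nu,\bar q)+\W(\bar q,P)\le(\varepsilon+5s+o(1))d,
\]
which proves the second claim.
\hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:kl}}\label{app:kl}

\noindent\textbf{Upper bounds.}
Fix $\delta>0$ and take $\Qcal$ from Proposition~\ref{prop:cover}. Let $\eta$ be the largest absolute difference, over $Q\in\Qcal$, between the empirical and expected values of $-\log Q$. Hoeffding's maximal inequality and \eqref{eq:size} give
\begin{equation}\label{eq:eta}
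\E\eta\le(cd+1)\sqrt{\frac{\log(2|\Qcal|)}{2n}}=o(1).
\end{equation}
The maximum likelihood estimate over $\Qcal$ satisfies $\KL(\mu\|\hat Q)\le((\kappa-\rho)_++\delta)d+2\eta$. In the online problem, exponential weights assigns a sequence the probability $|\Qcal|^{-1}\sum_Q\prod_tQ(x_t)$ \citep[Chapter~9]{cbl}. Its total loss exceeds that of any expert by at most $\log|\Qcal|\le n/d^3$. Both upper bounds follow because $\delta$ is arbitrary.

\medskip
\noindent\textbf{Lower bounds.}
Let $\Theta$ be as in Lemma~\ref{lem:capacity}. By a \emph{random product} we mean $\Theta_1\otimes\cdots\otimes\Theta_d$, where the $\Theta_i$ are independent copies of $\Theta$. It is monotone, its mean is $\pi^d$, and its expected entropy is $(H(\pi)-\kappa)d$. Let $\mu$ be the equally weighted mixture of $nd$ independent random products. Then $\mu\in\Mcal_d$ and
\[
\E H(\mu)\le\log(nd)+(H(\pi)-\kappa)d.
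\]
Draw the training sample and one test point $X$ by first choosing their components. With probability at least $1-1/d$, the component of $X$ is not used by the training sample. Given any such choice of component labels, $X$ has law $\pi^d$ and is independent of the training sample. Since logarithmic loss is nonnegative, every estimator satisfies $\E\log(1/\hat\mu(X))\ge(d-1)H(\pi)$. Hence
\begin{equation}\label{eq:kllower}
R_{\KL}(d,n)\ge\kappa d-\log(nd)-\log k.
\end{equation}
Under the same prior, the argument applies to each $\hat\mu_t$ with $t\le n$, so \eqref{eq:kllower} also holds for $R_{\mathrm{on}}$. Both risks are nonnegative, which completes the proof.
\hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:w}}

\noindent\textbf{Upper bound.}
Let $\rho>\kappa$ and $\delta>0$, and take $\Pcal$ from Proposition~\ref{prop:cover}. We use the minimum distance method of \citet{yatracos}. By Kantorovich duality, for each pair $P,P'\in\Pcal$ there is a $1$-Lipschitz function $f:\Sigma^d\to[0,d]$ with $Pf-P'f=\W(P,P')$. Let $\|\cdot\|$ be the seminorm given by the largest absolute integral of these functions. Let $\mu_n$ be the empirical distribution, and let $\hat P$ minimize $\|P-\mu_n\|$ over $\Pcal$. For every $P\in\Pcal$,
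\[
\W(\hat P,P)=\|\hat P-P\|\le2\|P-\mu_n\|\le2\W(P,\mu)+2\|\mu-\mu_n\|.
\]
There are at most $|\Pcal|^2$ functions, so $\E\|\mu-\mu_n\|=o(1)$ as in \eqref{eq:eta}. It follows that $\E\,\W(\hat P,\mu)\le3\delta d+o(1)$.

\medskip
\noindent\textbf{Lower bound.}
Suppose that $\E\,\W(\mu,\hat\mu)\le sd$ for every $\mu\in\Mcal_d$, where $s\in(0,1)$. For all $x,y$ we have $(\hat\mu K_s)(x)\ge\hat\mu(y)K_s(x\mid y)$. Take logarithms, average over an optimal coupling of $\mu$ and $\hat\mu$, and use \eqref{eq:channel}. This gives
\[
\KL(\mu\|\hat\mu K_s)\le H(\hat\mu)-H(\mu)+ksd+\W(\mu,\hat\mu)\log(1/s).
\]
By Lemma~\ref{lem:continuity}(a) and Jensen's inequality, $R_{\KL}(d,n)\le(g(s)+ks+s\log(1/s))d$. When $\rho<\kappa$, this contradicts \eqref{eq:kllower} for a small enough fixed $s$ and all large $d$.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:entropy}: entropy estimation}

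\noindent\textbf{Upper bound.}
Take $\delta$, $\Qcal$ and $\eta$ as in Appendix~\ref{app:kl}. The minimum in \eqref{eq:hhat} lies between $H(\mu)-\eta$ and $H(\mu)+((\kappa-\rho)_++\delta)d+\eta$. Thus
\[
|\hat H-H(\mu)|\le\bigl(\tfrac12(\kappa-\rho)_++\delta\bigr)d+\eta,
\]
and $\eta\to0$ in probability by \eqref{eq:eta}.

For the lower bound, we may assume that $\rho<\kappa$. Fix $\gamma\in(0,1)$, and let $m=\lceil\rho/\gamma\rceil$ and $\theta=e^{-\gamma d}$.

\medskip
\noindent\textbf{Matching moments.}
For $b>1$, consider the nodes $u_j=b^j$, $0\le j\le m$. By Lagrange interpolation, every polynomial $f$ of degree at most $m$ satisfies
\[
f(0)=\sum_{j=0}^mw_jf(u_j),\qquad w_j=\prod_{l\ne j}\frac{u_l}{u_l-u_j}.
\]
As $b\to\infty$, we have $w_0\to1$ and $w_j\to0$ for $j\ge1$. Move the terms with negative coefficients to the left side, and divide by the common total weight of the two sides. For a large fixed $b$, this gives finitely supported random variables $U_0,U_1\in[0,b^m]$ such that
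\begin{equation}\label{eq:moments}
U_0\ge1,\qquad\P(U_1=0)\ge1-\gamma,\qquad\E U_0^j=\E U_1^j\quad(0\le j\le m).
\end{equation}
Their laws do not depend on $d$. We take $d$ large enough that $\theta b^m\le1$.

\medskip
\noindent\textbf{Two priors.}
Prior $v\in\{0,1\}$ is defined as follows. Independently for each positive value $u$ of $U_v$, take a Poisson number of independent random products, with mean $2n\P(U_v=u)/(\theta u)$. Give each of them weight $\theta u$. Add the component $\pi^d$ with weight $2n\P(U_v=0)$. Let $\Lambda$ be the total weight, and let $\mu$ be the normalized mixture, or $\pi^d$ if $\Lambda=0$. All components are monotone, so $\mu\in\Mcal_d$. The total weight has mean $2n$ and variance $2n\theta\,\E U_v\le2n$. Hence $\Lambda/(2n)\to1$ in probability.

\medskip
\noindent\textbf{The entropies are separated.}
Under prior $1$, concavity of entropy gives
\[
H(\mu)\ge(1-\gamma-o(1))H(\pi)d
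\]
with probability tending to one. Under prior $0$, all the weight is on random products. Their expected number is at most $2n/\theta$, so their number is at most $dn/\theta$ with probability tending to one. Given the weights, the weighted average of their entropies has mean $(H(\pi)-\kappa)d$ and variance at most $d\log^2k$. The entropy of a mixture exceeds this average by at most the logarithm of the number of components. With probability tending to one, therefore,
\[
H(\mu)\le\bigl(\rho+\gamma+H(\pi)-\kappa+o(1)\bigr)d.
\]
The gap between these two bounds is at least $(\beta-o(1))d$, where $\beta:=\kappa-\rho-\gamma(1+\log k)$.

\medskip
\noindent\textbf{The samples are indistinguishable.}
Let each component emit a Poisson number of independent draws, with mean equal to its weight, and shuffle all draws uniformly. Given the components and weights, the result is an independent sample from $\mu$ whose size is Poisson with mean $\Lambda$. It contains at least $n$ points with probability tending to one.

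A draw from $\pi^d$ has the same law as a single draw from a fresh random product, and we count it as one. For $r\ge1$, let $F_r$ be the number of random products that emit exactly $r$ draws. Given $(F_r)_{r\ge1}$, the shuffled sample has the same law under both priors. By Poisson thinning, under prior $v$ the $F_r$ are independent Poisson variables with means
\[
\lambda_{v,r}=\frac{2n}{r!}\,\E\bigl[e^{-\theta U_v}(\theta U_v)^{r-1}\bigr]
=2n\sum_{l\ge0}\frac{(-1)^l}{r!\,l!}\,\E\bigl[(\theta U_v)^{r-1+l}\bigr].
\]
Here $0^0=1$, which accounts for the draws from $\pi^d$. By \eqref{eq:moments}, the terms with $r-1+l\le m$ do not depend on $v$. Two Poisson laws differ in total variation by at most the difference of their means. The total variation distance between the two laws of the sample is therefore at most
\[
\sum_{r\ge1}|\lambda_{0,r}-\lambda_{1,r}|\le2e^2n(\theta b^m)^{m+1}.
\]
This tends to zero because $\gamma(m+1)>\rho$.

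Suppose that, for infinitely many $d$, some estimator has error at most $\beta'd$ with probability $2/3$ for all $\mu\in\Mcal_d$, where $\beta'<\beta/2$. Apply it to the first $n$ draws and compare its value with the middle of the gap. This identifies either prior with probability at least $2/3-o(1)$, contradicting the total variation bound. Hence $\liminf R_H(d,n)/d\ge\beta/2$. Letting $\gamma\to0$ proves the theorem.
\hfill$\blacksquare$

\section{Supporting lemmas}\label{app:support}

A \emph{down-set} of $\Sigma$ is a subset that contains every element below any of its members.

\begin{lemma}[Redundancy and capacity]\label{lem:capacity}
There is a random element $\Theta$ of $\Mcal_1$, taking finitely many values, such that $\pi:=\E\Theta$ attains the minimum in \eqref{eq:kappa} and $H(\pi)-\E H(\Theta)=\kappa$. The distribution $\pi$ is monotone and has full support.
\end{lemma}

\begin{proof}
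Consider the channel that takes a nonempty down-set and outputs a uniformly random member of it. Let $\Theta$ be the row selected by a capacity-achieving input, and let $\pi=\E\Theta$. The capacity is $\kappa'=\E\,\KL(\Theta\|\pi)=H(\pi)-\E H(\Theta)$. The optimality conditions for capacity state that $\KL(p\|\pi)\le\kappa'$ for every row $p$ \citep[Theorem~4.5.1]{gallager}.

Every $p\in\Mcal_1$ is a mixture of rows, since its superlevel sets are down-sets. By convexity, $\KL(p\|\pi)\le\kappa'$ on all of $\Mcal_1$. Conversely, $\E\,\KL(\Theta\|\pi')=\kappa'+\KL(\pi\|\pi')\ge\kappa'$ for every $\pi'$. Hence $\kappa'=\kappa$. Finally, $\pi$ is a mixture of monotone distributions, and it has full support because the uniform distribution on $\Sigma$ is a row.
\end{proof}

Part (a) of the next lemma is the familiar continuity of entropy in Ornstein's $\bar d$-distance; see \citet{shields}. Part (b) applies the same reasoning to conditional laws.

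\begin{lemma}[Continuity of entropy and prediction]\label{lem:continuity}
Let $Y,Y'$ be jointly distributed elements of $\Sigma^d$ with $\E\,\dist(Y,Y')\le td$, where $t\in[0,1]$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item We have $|H(Y)-H(Y')|\le g(t)d$.
\item Fix any order of the coordinates. Let $p_i$ be the law of $Y_i$ given $Y_{<i}$, and let $p_i'$ be the law of $Y_i'$ given $Y'_{<i}$. Then $\sum_i\E\,\TV(p_i,p_i')\le(t+\sqrt{2g(t)})d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\Sigma$ with the integers modulo $k$, and let $D=Y-Y'$ coordinatewise. If $\P(D_i\ne0)=t_i$, then $H(D_i)\le t_i\log(e/t_i)+t_i\log k=g(t_i)$. Subadditivity of entropy and the properties of $g$ give $H(D)\le g(t)d$. Part (a) follows because $Y$ and $Y'$ determine each other given $D$.

Let $r_i$ be the law of $Y_i$ given $(Y_{<i},D)$, and let $r_i'$ be the law of $Y_i'$ given $(Y'_{<i},D)$. The two conditioning variables generate the same $\sigma$-algebra, so $r_i=r_i'$ on the event $D_i=0$. Thus $\sum_i\E\,\TV(r_i,r_i')\le td$. By the chain rule for mutual information,
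\[
\sum_{i=1}^d\E\,\KL(r_i\|p_i)=\sum_{i=1}^dI(Y_i;D\mid Y_{<i})=I(Y;D)\le g(t)d.
\]
Now \eqref{eq:pinsker} gives $\sum_i\E\,\TV(r_i,p_i)\le d\sqrt{g(t)/2}$. The same bound holds for $r_i'$ and $p_i'$, and the triangle inequality proves (b).
\end{proof}

The last lemma collects standard properties of isotonic regression \citep[Chapter~1]{rwd}.

\begin{lemma}[Isotonic projection]\label{lem:isotonic}
Let $p,p'$ be distributions on $\Sigma$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item We have $\Pi p\in\Mcal_1$ and $H(\Pi p)-H(p)=\KL(p\|\Pi p)$.
\item There is a coupling of $S\sim\Pi p$ and $S'\sim p$ with $S\preceq S'$ almost surely.
\item We have $\TV(\Pi p,\Pi p')\le\sqrt k\,\TV(p,p')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $q=\Pi p$. If $E$ is a level set of $q$, then $q+t\mathbf 1_E$ is decreasing for small $t$ of either sign. Optimality of $q$ gives $q(E)=p(E)$. Thus $q$ is obtained by averaging $p$ over the level sets of $q$. It is therefore a distribution, and $\sum_ap(a)\log q(a)=\sum_aq(a)\log q(a)$. This proves (a).

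If $E$ is a down-set, then $q+t\mathbf 1_E$ is decreasing for all $t\ge0$, so optimality gives $q(E)\ge p(E)$. By the theorem of \citet{strassen}, this inequality for all down-sets is equivalent to the existence of the coupling in (b).

For (c), projection onto a closed convex set does not increase Euclidean distances. Hence $\|\Pi p-\Pi p'\|_1\le\sqrt k\,\|p-p'\|_2\le\sqrt k\,\|p-p'\|_1$.
\end{proof}

\end{document}
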